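# Reflections instead of rotations: An exact and complete test of whether noisy linear equations are causal

Claude

*Autonomous unpublished manuscript*

## Abstract

The Trace Method accepts a linear relation between high-dimensional variables as causal if the covariance of the cause is free from the mechanism. With fewer samples than dimensions, it assesses significance by rotating the data inside their span. We show that noise makes this test reject the true direction with probability tending to one, and we ask which symmetries of the sample survive the noise. Certain reflections do. They yield a test whose null distribution is exactly binomial, for every dimension, every structure matrix and arbitrary distributions of cause and noise. Our main result is that this test is complete. If the sample size is any positive fraction of the dimension, it is consistent against every violation of freeness, of any order, although the mechanism cannot be estimated. Both results hold for several causes and give exact confidence sets for causal graphs.

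## 1 Motivation

In climate research and neuroscience one often records more coordinates than samples and wants to know which group of coordinates drives another. Suppose that two $n$-dimensional variables are related by

$$Y=AX+E. \tag{1}$$

Janzing et al. (2010) proposed to regard (1) as causal only if $A$ and the covariance matrix $\Sigma_X$ are in generic position. They check this through the trace condition

$$\tau_n(A\Sigma_XA^T)\approx\tau_n(AA^T)\,\tau_n(\Sigma_X),\qquad \tau_n=\tfrac1n\operatorname{tr}. \tag{2}$$

Zscheischler, Janzing and Zhang (2011), hereafter ZJZ, interpret generic position as free independence. Condition (2) is then only the first of infinitely many. For $E=0$ they show that (2) can be checked from $k<n$ samples, and they obtain $p$-values by rotating the sample covariance inside the span of the data. Noise biases their estimator, and they treat it only for sparse $A$ and diagonal noise covariance. On real data their test often rejects both directions.

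The rotation test relies on a symmetry of the noiseless sample. *Which symmetries remain when there is noise, and how much of free independence can they still test?*

We answer in four steps. First, the rotations do not survive (Section 2.1). Second, some reflections do, and they give an exact test (Section 2.2). Third, these reflections detect every violation of freeness (Section 2.3). Finally, the test separates noise from confounding and yields confidence sets for graphs (Sections 2.4 and 2.5).

The closest later work is Jambulapati et al. (2023). They sharpen the concentration bounds behind (2) and bound the numerator and denominator of a ridge estimator under noise, but leave finite-sample guarantees open. Liu and Chan (2018) extend the freeness postulate to kernel embeddings. Chen et al. (2012) check freeness moment by moment when the matrices themselves can be sampled.

Building exact tests from contrasts of the observations is an old idea; see Scheffé (1943), Lei and Bickel (2021) and, for sign flips, Halkiewicz (2026). In regression, such contrasts cancel or equalize the nuisance coefficients, which needs more samples than nuisance dimensions. Our contrasts leave $A$ in place and only make the causes orthogonal.

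**Free independence** describes the limiting traces of large matrices in generic position (Nica and Speicher, 2006).

**Definition 1 (free independence)**
Let $\phi$ be a linear functional on a unital algebra with $\phi(1)=1$. Unital subalgebras are free if $\phi(a_1\cdots a_\ell)=0$ whenever each $a_i$ lies in one of them, neighbours come from different ones, and all $\phi(a_i)=0$.

We use two standard facts about independent Haar distributed matrices $U,U_1,U_2,\ldots\in O(n)$ (Collins and Śniady, 2006).

- **(F1)** For fixed $B,C$, the variable $\tau_n(BUCU^T)$ has mean $\tau_n(B)\tau_n(C)$ and variance $O(\|B\|^2\|C\|^2/n^2)$.
- **(F2)** Let $\mathcal F$ be a finite family of deterministic matrices, closed under transposition, with bounded norms and convergent joint moments. Then almost surely all joint moments of $\mathcal F$ and the $U_a,U_a^T$ converge to non-random limits. In the limit, $\mathcal F$ and the pairs $\{U_a,U_a^T\}$ are free, and $U_a\mathcal FU_a^T$ is free from $\mathcal F$.

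## 2 Theory

Several causes cost no extra work, so we consider a target $Y=X_0$ and further variables $X_1,\dots,X_d$, all of dimension $n$. The hypothesis is that $X_1,\dots,X_m$ are the direct causes of $Y$, where $0\le m\le d$. The setting of ZJZ is $m=d=1$.

**Definition 2 (causal null hypothesis)**
$H_0$ states that the observations satisfy

$$y_i=\sum_{a=1}^m A_aU_a\,x_{a,i}+\varepsilon_i .$$

The $A_a$ are arbitrary matrices, the $U_a$ are independent and Haar distributed, and the $\varepsilon_i$ are i.i.d. with an arbitrary law. The three families $(U_a)$, $(\varepsilon_i)$ and $(x_{a,i})_{1\le a\le d,\,i}$ are independent.

No moments are assumed, and the $x_{a,i}$ may depend on each other in any way.

We split $2k$ observations into pairs and replace each pair by its difference divided by $\sqrt2$. This removes means and makes the noise vectors symmetric. Let $\mathbf X_a$ and $\mathbf Y=\mathbf X_0$ be the resulting $n\times k$ data matrices. We only use their Gram matrices

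$$G_a=\tfrac1n\,\mathbf X_a^T\mathbf X_a,\qquad a=0,\dots,d .$$

These do not change when a variable is rotated. Hence $H_0$ covers the model of ZJZ, in which the random rotation is applied to the cause itself.

### 2.1 Rotations under noise

Let $m=d=1$ and $k<n$. For Gaussian data, centering $k+1$ observations gives Gram matrices with the same law as above. Put $H=G_1^{-1/2}G_0G_1^{-1/2}$. The rotation test of ZJZ compares $W(I)=\tau_k(G_0)$ with the distribution of

$$W(O)=\tau_k(HOG_1O^T),\qquad O\text{ Haar distributed in }O(k).$$

**Theorem 1 (rotations reject the true direction)**
*Let $H_0$ hold with i.i.d. Gaussian causes and Gaussian noise. Assume that $A_1,\Sigma_X,\Sigma_X^{-1},\Sigma_E$ have bounded norms, $\liminf\tau_n(\Sigma_E)>0$ and $k/n\to c\in(0,1)$. Then the $p$-value of the rotation test tends to zero in probability.*

**Proof:** With probability tending to one, $G_0$, $G_1$ and $G_1^{-1}$ have bounded norms. For a bounded matrix $C$ that depends only on $\mathbf X_1$,

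$$\tau_k(CG_0)=\tau_n(A_1^TA_1)\,\tau_k(CG_1)+\tau_n(\Sigma_E)\,\tau_k(C)+o_P(1).$$

Indeed, the two main terms form the conditional mean, and the conditional variance is $O(n^{-2})$. Taking $C=I$ and $C=G_1^{-1}$ gives

$$\mathbb E_O W(O)-W(I)=\tau_n(\Sigma_E)\big(\tau_k(G_1)\tau_k(G_1^{-1})-1\big)+o_P(1).$$

The bracket is the average of $(\lambda_i-\lambda_j)^2/(2\lambda_i\lambda_j)$ over all pairs of eigenvalues of $G_1$. The variance of these eigenvalues is $c\,\tau_n(\Sigma_X^2)+o_P(1)$, so the bracket stays away from zero. By (F1), the variance of $W(O)$ tends to zero. □

### 2.2 Significance assessment by reflections

Suppose that one observed cause vector is orthogonal to all the others. The reflection in that vector changes its sign and fixes the others, and it can be absorbed into the random rotation. If the corresponding noise vector changes sign too, exactly one effect vector is negated. We create this situation by taking linear combinations of the samples.

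Fix $J\ge1$. Split the first $b=(J+1)(1+mJ/2)<k$ sample indices into groups $I_0,\dots,I_J$ with $|I_t|=mt+1$. Successively choose unit vectors $q_t\in\mathbb R^k$ supported on $I_t$ such that

$$q_t^TG_aq_s=0\qquad(s<t,\ 1\le a\le m). \tag{3}$$

These are $mt$ equations in $mt+1$ unknowns. Any measurable choice based on $G_1,\dots,G_m$ will do. Let $\Pi$ be the orthogonal projection of $\mathbb R^k$ with kernel

$$\operatorname{span}\{e_1,\dots,e_b\}+\operatorname{span}\{G_aq_t:\ 1\le a\le m,\ 0\le t\le J\}.$$

**Definition 3 (reflection statistics)**
Put $L_0=\Pi G_0\Pi$, $L_a=G_a$ for $1\le a\le d$, and $r=(1+2\sum_{a=0}^d\|L_a\|^2)^{-1}$. For each word $w$ in $L_0,\dots,L_d$, including the empty word, define

$$F_t(w)=q_t^TG_0\Pi\,w\,q_t,\qquad T_t=\sum_w r^{|w|}F_t(w)F_0(w).$$

Let $N_+$ be the number of $t\in\{1,\dots,J\}$ with $T_t>0$. A tie $T_t=0$ is decided by a fair coin.

The words of length $\ell$ contribute at most $2^{-\ell}\|G_0\|^2$ in absolute value, so the series converges.

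**Theorem 2 (exact null distribution)**
*Under $H_0$, conditionally on $\mathbf X_1,\dots,\mathbf X_d$, each $F_t(w)$ is symmetric about zero and the signs of $T_1,\dots,T_J$ are independent fair coins. In particular, $N_+\sim\operatorname{Bin}(J,\frac12)$.*

**Proof:** Fix $t$. For $a\le m$ let $R_a$ be the reflection of $\mathbb R^n$ that negates $\mathbf X_aq_t$, with $R_a=I$ if this vector is zero. By (3) and the definition of $\Pi$, it fixes $\mathbf X_aq_s$ for $s\ne t$ and all columns of $\mathbf X_a\Pi$.

Replace each $U_a$ by $U_aR_a$, and negate the noise vectors with index in $I_t$. This preserves the conditional law of the data. It negates $\mathbf Yq_t$. It leaves $\mathbf Yq_s$ ($s\neq t$) and $\mathbf Y\Pi$ unchanged, because they contain no noise vector from $I_t$.

Hence $L_0$ and $r$ are unchanged, $F_t$ changes sign, and all other $F_s$ are unchanged. For $t\ge1$ this flips $T_t$ alone. The law of $(T_1,\dots,T_J)$ is therefore invariant under all sign changes. □

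### 2.3 What the test detects

We now drop $H_0$ and let $n\to\infty$ with $k/n\to c\in(0,\infty)$ and $d,J$ fixed. Let $\xi_1,\dots,\xi_k\in\mathbb R^{(d+1)n}$ be the differenced samples of all variables together. We assume the following for some constant $K$.

- **(A1)** The $\xi_i$ are i.i.d. and centered, with covariance $\Sigma=(\Sigma_{ab})_{a,b=0}^d\le K$. The covariance $S$ of $(X_1,\dots,X_d)$ satisfies $S\ge1/K$.
- **(A2)** All joint moments of the $n\times n$ blocks $\Sigma_{ab}$ converge.
- **(A3)** For every deterministic sequence $M$ of bounded norm, $(\xi_1^TM\xi_1-\operatorname{tr}\Sigma M)/n\to0$ in probability. Moreover, $\|\frac1n\sum_i\xi_i\xi_i^T\|\le K$ with probability tending to one.

(A2) always holds along a subsequence. (A3) is a condition of the type used by Bai and Zhou (2008). It holds for Gaussian data and for bounded linear images of vectors with independent, uniformly sub-Gaussian entries. We write $\phi(M)=\lim\frac1n\operatorname{tr}M$.

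The regression matrix of $Y$ on $(X_1,\dots,X_d)$ and the residual covariance are

$$A=(A_1,\dots,A_d)=(\Sigma_{01},\dots,\Sigma_{0d})S^{-1},\qquad N=\Sigma_{00}-ASA^T .$$

Let $P_1,\dots,P_d$ be the block projections of $\mathbb R^{dn}$. Let $\mathcal A$ be the algebra of matrix sequences given by fixed polynomials in $S,P_1,\dots,P_d$, with norm $\sup_n\|\cdot\|$. By (A1), $S^{-1}$ is a limit of polynomials in $S$ in this norm. Hence (A2) extends to the $A_a$ and $N$.

**Definition 4 (generic model)**
Let $A^\circ=(A_1U_1,\dots,A_mU_m,0,\dots,0)$ with independent Haar matrices $U_a$. The model is *generic* if, for every product of factors of the form $N$ or $AMA^T$ with $M\in\mathcal A$, the value of $\phi$ is unchanged when $A$ is replaced by $A^\circ$.

The limits for $A^\circ$ exist by (F2). For $m=d=1$, the products that contain $A$ give exactly the mixed moments of $S$ and the matrices $A^TN^iA$. By (F2), therefore,

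$$\text{generic}\iff \Sigma_X\text{ is free from }\{A^TN^iA:\ i\ge0\}\text{ in the limit.}$$

For zero or isotropic noise this is the postulate of ZJZ that $\Sigma_X$ is free from $A^TA$. In general, $M=P_aSP_a$ gives the trace condition (2) for each $a\le m$, and $M=P_a$ gives $\phi(A_aA_a^T)=0$ for each $a>m$.

**Theorem 3 (completeness)**
*Assume (A1)–(A3).*

*(a) If the model is not generic, then $P(N_+=J)\to1$.*

*(b) If it is generic, some sequence of models satisfying $H_0$ has almost surely the same limits $\phi(\Sigma_{a_1a_2}\Sigma_{a_2a_3}\cdots\Sigma_{a_\ell a_1})$. Hence no test of level $\alpha<1$ is consistent against all sequences with these limits.*

The proof takes three lemmas. The first two compute the limits of the $F_t(w)$, and the third shows that these limits characterize generic models.

Let $x_0=y,x_1,\dots,x_d$ be non-commuting variables. For a word $v=x_{a_1}\cdots x_{a_\ell}$ put

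$$\kappa(v)=c^{\ell-1}\phi(\Sigma_{a_1a_2}\cdots\Sigma_{a_\ell a_1}),\qquad \mu(v)=\sum_{\pi\in NC(\ell)}\ \prod_{B\in\pi}\kappa(v|_B). \tag{4}$$

Here $NC(\ell)$ is the set of non-crossing partitions and $v|_B$ is the subword at the positions in $B$. Set $\mu(1)=1$ and extend linearly. For Gaussian data the next lemma is the known compound free Poisson limit of Wishart matrices. We include a proof under (A3).

**Lemma 1 (limit of the Gram matrices)**
*For every polynomial $f$ and fixed $i,j$, the entry $f(G_0,\dots,G_d)_{ij}$ converges in probability to $\delta_{ij}\,\mu(f)$.*

**Proof:** Let $\Xi=(\xi_1,\dots,\xi_k)$ and $G_M=\Xi^TM\Xi/n$, where $M$ is any product of copies of $\Sigma$ and block projections. Define $\mu(M_1,\dots,M_\ell)$ as in (4), using

$$\kappa(M_1,\dots,M_\ell)=c^{\ell-1}\phi(\Sigma M_1\cdots\Sigma M_\ell).$$

We show by induction on $\ell$ that $(G_{M_1}\cdots G_{M_\ell})_{11}\to\mu(M_1,\dots,M_\ell)$. By exchangeability and the norm bound, $\tau_k$ of the product then has the same limit.

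With $V=\Xi\Xi^T/n$, the entry equals $\xi_1^TM_1VM_2\cdots VM_\ell\,\xi_1/n$. Insert $V=V'+\xi_1\xi_1^T/n$ and expand. The result is a sum, over the partitions of $\{1,\dots,\ell\}$ into intervals $[i,j]$, of products of the factors

$$\xi_1^TM_iV'\cdots V'M_j\,\xi_1/n .$$

Since $V'$ is independent of $\xi_1$ and differs from $V$ by rank one, (A3) shows that such a factor is $\frac1n\operatorname{tr}(\Sigma M_iV\cdots VM_j)+o_P(1)$. For $i=j$ its limit is $\kappa(M_i)$. For $i<j$ the induction hypothesis gives

$$\tfrac kn\,\tau_k\big(G_{M_j\Sigma M_i}G_{M_{i+1}}\cdots G_{M_{j-1}}\big)\to c\,\mu(M_j\Sigma M_i,M_{i+1},\dots,M_{j-1}).$$

Merging the points $i$ and $j$ shows that this is the sum in (4) over those non-crossing partitions of $[i,j]$ that join $i$ to $j$. Every non-crossing partition splits uniquely into consecutive pieces of this kind, which completes the induction.

Finally, the squared entries of a row of $f(G)$ have a bounded sum. By exchangeability, each off-diagonal entry tends to zero. □

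The matrix $(\kappa(x_ax_{a'}))_{1\le a,a'\le m}$ is positive definite, because $\phi(\Lambda S\Lambda S)\ge K^{-2}\sum_a\lambda_a^2$ for $\Lambda=\sum_a\lambda_aP_a$. So for every polynomial $f$ there is a unique $Qf\in f+\operatorname{span}\{1,x_1,\dots,x_m\}$ with

$$\mu(Qf)=\mu(x_1\,Qf)=\dots=\mu(x_m\,Qf)=0 .$$

For polynomials $f_1,\dots,f_j$ in $x_1,\dots,x_d$ define

$$\psi(f_1,\dots,f_j)=\mu\big(y\,Qf_1\,QyQf_2\cdots QyQf_j\big), \tag{5}$$

where each $Q$ acts on everything to its right.

**Lemma 2 (limit of the statistics)**
*Let $w=v_1L_0v_2\cdots L_0v_j$, where the $v_i$ are possibly empty words in $L_1,\dots,L_d$. Then $F_t(w)\to\psi(v_1,\dots,v_j)$ in probability, for every $t$.*

**Proof:** The $q_t$ are orthonormal and supported on the first $b$ coordinates. Although they depend on the data, Lemma 1 therefore gives

$$e_i^Tf(G)q_t=\mu(f)\,e_i^Tq_t+o_P(1)\quad(i\le b),\qquad q_s^Tf(G)q_t\to\delta_{st}\,\mu(f).$$

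The kernel of $\Pi$ is spanned by $e_1,\dots,e_b$ and the vectors $(G_a-\mu(x_a))q_s$ with $1\le a\le m$. Their Gram matrix converges to a positive definite limit. The vector $(Qf)(G)q_t$ is asymptotically orthogonal to each of them, while $(f-Qf)(G)q_t$ lies in their span. Thus

$$\|\Pi f(G)q_t-(Qf)(G)q_t\|\to0 .$$

Apply this to each $\Pi$ in $F_t(w)$, from right to left. □

**Lemma 3 (reflections characterize generic models)**
*The model is generic if and only if $\psi$ vanishes identically.*

**Proof:** We mark with $\circ$ all quantities of the Gaussian model with parameters $(S,A^\circ,N)$. This model satisfies $H_0$. By (F2) it also satisfies (A1)–(A3) for almost all rotations, with non-random limits. In it, $F_1(w)$ is symmetric by Theorem 2 and converges to a constant by Lemma 2. Hence $\psi^\circ=0$.

*Step 1: the numbers $\kappa$ in terms of $S,A,N$.* For a word $v=x_{a_1}\cdots x_{a_\ell}$ without $y$, put

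$$M(v)=c^\ell\,SP_{a_1}S\cdots P_{a_\ell}S,\qquad M(1)=S,$$

and extend linearly. Let $\Gamma(g)=AM(g)A^T+g(0)N$, where $g(0)$ is the constant term of $g$. From (4), for polynomials $g,g_i$ without $y$ and $a\ge1$,

$$\kappa(x_a\,g)=\phi(P_aM(g)),\qquad \kappa(yg_1\cdots yg_j)=c^{j-1}\phi\big(\Gamma(g_1)\cdots\Gamma(g_j)\big). \tag{6}$$

Since $\kappa$ is invariant under cyclic shifts, (6) covers all words. For a generic model we get $\kappa=\kappa^\circ$, and hence $\psi=\psi^\circ=0$.

Conversely, assume $\psi=0$. For factors $\Gamma_i=AM_iA^T+\lambda_iN$ with $(M_i,\lambda_i)\in\mathcal A\times\mathbb R$, define

$$D_j(\Gamma_1,\dots,\Gamma_j)=\phi(\Gamma_1\cdots\Gamma_j)-\phi(\Gamma_1^\circ\cdots\Gamma_j^\circ).$$

As a function of the pairs $(M_i,\lambda_i)$, this is multilinear, continuous and cyclically invariant. We must show that all $D_j$ vanish.

Suppose that $D_i=0$ for $1\le i<j$. Both models have the same $S$. By (6), $\kappa$ and $\kappa^\circ$ thus agree on words with fewer than $j$ letters $y$, and so do $\mu$ and $\mu^\circ$.

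*Step 2: from $\mu$ to $D_j$.* For a word $v$ without $y$ put

$$\Theta v=\sum_B\Big(\prod_u\mu(u)\Big)\,v|_B .$$

Here $B$ runs over all sets of positions in $v$, and $u$ runs over the maximal segments of $v$ outside $B$. As $\Theta v$ equals $v$ plus shorter words, $\Theta$ extends to a linear bijection of the polynomials in $x_1,\dots,x_d$. It is the same map in both models.

The term $B=\emptyset$ gives the first identity below. Sorting the partitions in (4) by the block of the first letter gives the second:

$$\mu(f)=(\Theta f)(0),\qquad \mu(x_af)=\phi\big(P_aM(\Theta f)\big). \tag{7}$$

Now expand $\mu(yf_1\cdots yf_j)$ by (4). A partition that separates two letters $y$ contributes equally in both models. If all letters $y$ lie in one block, the other blocks fill the gaps of that block, so these partitions sum to $\kappa(y\,\Theta f_1\cdots y\,\Theta f_j)$. Therefore

$$(\mu-\mu^\circ)(yf_1\cdots yf_j)=c^{j-1}D_j\big(\Gamma(\Theta f_1),\dots,\Gamma(\Theta f_j)\big). \tag{8}$$

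*Step 3: using $\psi=0$.* Let $f_1,\dots,f_{j-1}$ be arbitrary and let $f_j=Qf_j$. Each $Q$ in (5) acts on a polynomial with fewer than $j$ letters $y$, where $Q=Q^\circ$. So the argument of $\mu$ in (5) is the same polynomial in both models.

The innermost $Q$ does nothing. Every other $Q$ has a letter $y$ to its right and subtracts only terms without $y$. The polynomial is therefore $yf_1\cdots yf_j$ plus terms with fewer than $j$ letters $y$. Since $\psi=\psi^\circ=0$, the left side of (8) vanishes.

By (7) and the bijectivity of $\Theta$, this means that

$$D_j(\Gamma(g_1),\dots,\Gamma(g_j))=0\quad\text{if }g_j(0)=0\text{ and }\phi(P_aM(g_j))=0\text{ for }1\le a\le m, \tag{9}$$

with $g_1,\dots,g_{j-1}$ arbitrary.

*Step 4: approximation.* Since $\sum_aP_a=I$, the set $\{M(g):g(0)=0\}$ equals $S\mathcal AS$. It is dense in $\mathcal A$, because $S^{-1}$ is a limit of polynomials in $S$. Together with the pair $(S,1)$, which comes from $g=1$, this shows that the first $j-1$ arguments in (9) may be arbitrary.

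Moreover, $S\mathcal AS$ has dense intersection with

$$\mathcal A_0=\{M\in\mathcal A:\ \phi(P_aM)=0\text{ for }1\le a\le m\}.$$

To see this, correct an approximation of $M\in\mathcal A_0$ by a small combination of fixed approximations of $P_1,\dots,P_m$. Thus $D_j$ vanishes whenever its last argument is $AMA^T$ with $M\in\mathcal A_0$. By cyclicity the same holds for every argument.

Each $M\in\mathcal A$ differs from $\sum_{a\le m}\phi(P_aM)P_a$ by an element of $\mathcal A_0$. So it remains to evaluate $D_j$ when each argument is $N$ or $AP_aA^T=A_aA_a^T$ with $a\le m$. These matrices are identical in the two models. Hence $D_j=0$. □

**Proof of Theorem 3:** (a) Write $\psi(w)$ for the limit in Lemma 2, which does not depend on $t$. By Lemma 3 there is a word $w_0$ with $\psi(w_0)\ne0$. With probability tending to one, $\|G_0\|\le K$ and $r_0\le r\le1$ for a constant $r_0>0$. For every fixed $\ell\ge|w_0|$ we then have

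$$T_t\ \ge\sum_{|w|\le\ell}r^{|w|}\psi(w)^2-2^{-\ell}K^2-o_P(1)\ \ge\ r_0^{|w_0|}\psi(w_0)^2-2^{-\ell}K^2-o_P(1).$$

Choosing $\ell$ large shows that all $T_t$ are positive with probability tending to one.

(b) By Step 1 of Lemma 3, the model $\circ$ has the required limits. If a test were consistent for almost every realization of its rotations, then by dominated convergence its rejection probability under $H_0$ would tend to one. □

### 2.4 Detecting confounders

By Theorem 1, a rejection by the rotation test may be due to noise alone. Noise never raises the rejection probability of the reflection test above its level, whereas confounding does. This remains true in the presence of a direct link.

**Corollary 1 (violation by confounding at any noise level)**
*Let $Z$ and $E$ be independent Gaussian vectors, and let*

$$X=BU_1Z,\qquad Y=CU_2Z+C'U_3X+E$$

*with independent Haar matrices $U_i$. Assume that $B^{\pm1},\Sigma_Z^{\pm1},C,C',\Sigma_E$ and their transposes have bounded norms and convergent joint moments. Suppose that $\phi(C^TC)>0$ and that the limiting spectrum of $B^TB$ has non-zero variance. Then, for i.i.d. samples with $k/n\to c>0$, the test of $X\to Y$ satisfies $P(N_+=J)\to1$.*

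**Proof:** We follow the computation behind Theorem 3 of ZJZ. The regression matrix is $A=CU_2U_1^TB^{-1}+C'U_3$, and (F2) gives

$$\phi(ASA^T)-\phi(AA^T)\phi(S)=\phi(C^TC)\,\phi(\Sigma_Z)\,\big[1-\phi(B^TB)\,\phi((B^TB)^{-1})\big].$$

This is negative by the Cauchy–Schwarz inequality. The model is therefore not generic, and Theorem 3 applies for almost all rotations. □

### 2.5 Causal graphs

Consider a fixed directed acyclic graph on $D$ nodes, with i.i.d. samples from

$$X_v=\sum_{u\in\operatorname{pa}(v)}B_{vu}X_u+E_v,\qquad B_{vu}=C_{vu}U_{vu}.$$

The $C_{vu}$ are deterministic. The Haar matrices $U_{vu}$ are drawn once, and they and the noise variables $E_v$ are all independent.

A *candidate* is an ordering of the nodes together with a parent set for each node among its predecessors. We test every node except the first, using its predecessors as $X_1,\dots,X_d$. The candidate is retained unless some node has $N_+=J$.

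**Theorem 4 (confidence sets for graphs)**

*(a) The true graph, with any fixed causal ordering, is retained with probability exactly $(1-2^{-J})^{D-1}$.*

*(b) Let $k/n\to c>0$. Let the noise be Gaussian, with covariance $\sigma_v^2I$ for a fixed $\sigma_v>0$ at each node that has parents. Assume that the matrices $C_{vu},C_{vu}^T,\Sigma_{E_v}^{\pm1}$ have bounded norms and convergent joint moments, and that each $C_{vu}^TC_{vu}$ has a limiting spectrum of non-zero variance. Then, with probability tending to one, every retained candidate contains all true edges with their true orientation.*

So in case (b) the true graph is the unique sparsest retained graph with probability at least $(1-2^{-J})^{D-1}-o(1)$.

**Proof:** (a) By Theorem 2, the signs at a node are fair coins given the data of its predecessors. Those data, with the earlier tie-breaking coins, determine the signs at all earlier nodes.

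(b) By (F2) and Theorem 3, it suffices to show that a candidate which is generic at every tested node contains all true edges. Write $\operatorname{cov}(R,R')=\phi(RR')-\phi(R)\phi(R')$, and let $\Omega$ be the inverse covariance matrix of all variables. Its diagonal blocks are

$$\Omega_{vv}=\Sigma_{E_v}^{-1}+\sum_{z:\ v\in\operatorname{pa}(z)}\sigma_z^{-2}B_{zv}^TB_{zv}. \tag{10}$$

Let $v$ be the last node of the candidate, and suppose that it has true children. Let $u$ be the last of them in a true causal ordering. Then $u$ and $v$ have no common child, so $\Omega_{uv}=-\sigma_u^{-2}B_{uv}$. Let $S,A,N$ refer to the regression of $X_v$ on all other nodes. Block inversion gives

$$\Omega_{uu}=(S^{-1})_{uu}+H,\qquad H=A_u^TN^{-1}A_u=\sigma_u^{-4}B_{uv}\Omega_{vv}^{-1}B_{uv}^T .$$

Apply Definition 4 to $N^{-1}\cdot AP_uS^{-1}P_uA^T$, approximating both inverses by polynomials. This gives $\operatorname{cov}((S^{-1})_{uu},H)=0$. If $u$ is not a candidate parent of $v$, the same follows from $\phi(A_uA_u^T)=0$.

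By (10), each non-scalar term of $\Omega_{uu}$ is conjugated by a Haar matrix independent of $H$. So (F1) gives $\operatorname{cov}(\Omega_{uu},H)=0$. Subtracting, we get $\operatorname{cov}(H,H)=0$.

Put $R=B_{uv}^TB_{uv}$. The matrix $\Omega_{vv}^{-1/2}R\,\Omega_{vv}^{-1/2}$ has the same eigenvalues as $\sigma_u^4H$. Hence $\phi((R-h\,\Omega_{vv})^2)=0$ for a constant $h$. By (10) and (F1), $\Omega_{vv}=\sigma_u^{-2}R+R'$ with $\operatorname{cov}(R,R')=0$ and $\phi(R')>0$. Taking the covariance of $R-h\,\Omega_{vv}$ with $R$ gives $h=\sigma_u^2$. Taking its trace then gives $\phi(R')=0$, a contradiction.

Thus $v$ has no true children, and $A_u=B_{vu}$ for each true parent $u$ of $v$. Since $\phi(B_{vu}B_{vu}^T)>0$, each of these must be a candidate parent. Delete $v$ and repeat. □

## 3 Algorithm and examples

The sum over all words in Definition 3 solves a linear fixed-point equation, which leads to Algorithm 1. Each iteration costs $O(dk^3)$ operations and halves the bound on the truncation error. Stopping after a fixed number of iterations does not affect Theorem 2. No random rotations have to be generated.

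---
**Algorithm 1** Reflection test

1. **Input:** $2k$ observations, the hypothetical causes $X_1,\dots,X_m$, and $J$.
2. Form pairwise differences and the Gram matrices $G_0,\dots,G_d$.
3. Compute $q_0,\dots,q_J$ from (3), then $\Pi$, $L_0,\dots,L_d$, $r$ and $h_t=\Pi G_0q_t$.
4. For $t=1,\dots,J$, iterate $M\leftarrow q_tq_0^T+r\sum_aL_aML_a$ from $M=0$, and put $T_t=h_t^TMh_0$.
5. Count the positive $T_t$ as in Definition 3, and return the $p$-value $2^{-J}\sum_{i\ge N_+}\binom Ji$.
---

For one cause and $J=7$, the vectors $q_t$ use $b=36$ differenced samples. Rejecting at $N_+=7$ has size exactly $1/128$.

**The simplest statistic.** For $m=d=1$, the shortest word with a non-trivial limit is $L_1^2$. Equations (4) and (5) give

$$\psi(x_1^2)=c^2\left[\phi(A\Sigma_X^3A^T)-\frac{\phi(\Sigma_X^3)}{\phi(\Sigma_X^2)}\,\phi(A\Sigma_X^2A^T)\right].$$

This is a relative of (2) in which the noise covariance does not appear.

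**A violation that the trace condition misses.** Let the noise be isotropic, and let

$$\Sigma_X=\begin{pmatrix}3&0\\0&1\end{pmatrix}\otimes I_{n/2},\qquad A^TA=\begin{pmatrix}2&1\\1&2\end{pmatrix}\otimes I_{n/2}.$$

Then $\tau_n(f(\Sigma_X)g(A^TA))=\tau_n(f(\Sigma_X))\,\tau_n(g(A^TA))$ for all functions $f$ and $g$. However, $\Sigma_X-2$ and $A^TA-2$ are anticommuting involutions, so their alternating product of length four has normalized trace $-1$. The two matrices are not free, and on Gaussian data the reflection test rejects with probability tending to one.

## 4 Discussion

Noise destroys the rotational symmetry of a small sample but leaves a set of reflections intact. These reflections give exact $p$-values without sparsity and without a model for the noise distribution. In the limit they test the whole postulate of free independence, including its higher moments.

The results have limits. Exactness requires additive noise that is independent of the causes and across samples. Theorem 3 gives consistency but no rate, and we have run no experiments. Since only $J+1$ directions are reflected, we expect the rotation test to be more powerful on noiseless data. Reflecting whole subspaces preserves the proof of Theorem 2, and it is open whether this closes the gap.

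Finally, a direction that is not rejected need not be causal. If $\Sigma_X=I$, $A$ is orthogonal and the noise is isotropic, then both directions are generic.
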